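# When does the local squared Wasserstein-2 loss identify a model with uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the local squared Wasserstein-2 ($W_2$) loss of Xia and Shen, at a fixed neighborhood radius $\delta$, vanishes only at the true model. On a convex input domain, the answer depends on the parity of the input dimension. In even dimensions, identification fails exactly when $\delta$ exceeds the circumradius of the domain. In odd dimensions, it fails exactly when the boundary lies strictly between two concentric spheres of radii $m\delta$ and $(m+1)\delta$ for an integer $m\ge0$. The classification covers all radii outside a specified exceptional set, which is finite unless the domain has constant width and is always countable. At the identifying radii, minimizers of the empirical loss are consistent although the neighborhoods never shrink. The proof is a uniqueness theorem for integrals over balls of one radius, and uses analytic wave front sets and the monodromy of Hankel functions.

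## 1 Introduction

A model with uncertainty assigns a distribution of outputs to each input. It can be written as

$$y(x;\omega)=f(x,\omega)\in\mathbb R^d,\qquad x\in D\subset\mathbb R^n, \tag{1}$$

where $\omega$ is not observed. The reconstruction problem is to find a second model $\hat f(x,\hat\omega)$ whose output law $\hat\mu_x$ equals the law $\mu_x$ of $f(x,\omega)$ at every $x$. A continuous input is never observed twice, so the two laws cannot be compared directly. Xia and Shen [1] pool the observations within distance $\delta$ of each input and compare the pooled outputs of the two models in the $W_2$ distance.

This method has been extended to dynamical systems [2], to random fields [3] and to the Sinkhorn divergence [4]. The error bounds in [1, 4] contain a term proportional to $\delta$, so they guarantee exact reconstruction only as $\delta\to0$. However, the same pooling is applied to the data and to the candidate model. The true model therefore has zero population loss at every radius. We ask whether it is the only model that does.

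The question leads to a problem of Pompeiu type: is a function supported in $D$ determined by its integrals over the balls of radius $\delta$ *centered in $D$*? The theorems of John and Volchkov [5, 6] propagate vanishing from a whole ball on which the function is already known to be zero. Quinto [7] proved a support theorem for spheres of one radius by analytic microlocal methods. Agranovsky and Kuchment [8] use the spheres that avoid a convex body, Webber and Quinto [9] use centers outside the support, and Berenstein and Gay [10] use two radii. In our problem there is one radius and every ball meets $D$, so there is no ball from which to start. We know of no earlier solution in dimension $n\ge2$, even for a disc.

Our contributions are: i) we solve this uniqueness problem for every convex body in every dimension, apart from the exceptional radii of Definition 4.3, ii) we deduce which radii make the local loss identifying, and construct wrong Lipschitz models with zero loss at the others, and iii) we prove consistency at a fixed radius.

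## 2 Results

### 2.1 Local squared $W_2$ loss at a fixed radius

Let the input law $\nu$ have a positive density on a convex body $D$, and let $B(x,\delta)$ be the closed Euclidean ball. As the sample size grows, the loss of [1] converges to

$$\mathcal L_\delta(\hat\mu)=\int_D W_2^2(\mu_{x,\delta},\hat\mu_{x,\delta})\,\nu(dx),\qquad \mu_{x,\delta}=\frac{1}{\nu(B(x,\delta))}\int_{B(x,\delta)}\mu_z\,\nu(dz), \tag{2}$$

with $\hat\mu_{x,\delta}$ defined in the same way. Weighted Euclidean norms, also used in [1], reduce to this case by a linear change of variables.

We call $\delta$ *identifying* if $\mathcal L_\delta(\hat\mu)=0$ forces $\hat\mu_x=\mu_x$ for all $x$. The obstruction is the following *shell condition*: there are $c\in D$ and an integer $m\ge0$ such that

$$m\delta<|x-c|<(m+1)\delta\qquad\text{for all }x\in\partial D. \tag{3}$$

For $m=0$, this says that $\delta$ exceeds the circumradius of $D$. Our main result, Theorem 4.5, states that a non-exceptional radius **fails to be identifying if and only if (3) holds with $m=0$, or (3) holds and $n$ is odd.**

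In particular, $\delta$ is identifying whenever $2\delta<\operatorname{diam}D-w(D)$, where $w(D)$ is the minimal width. Odd-dimensional balls are the only convex bodies for which identification fails at arbitrarily small non-exceptional radii.

### 2.2 Intervals

An interval is a one-dimensional ball, and $\delta$ is identifying only when $2\delta$ divides its length. The nonlinear example of [1] uses $D=[-0.5,0.5]$ with $\delta=0.025$ and $\delta=0.1$. Both radii are identifying, but $\delta=0.03$ is not.

To see the failure, take a smooth $\phi\neq0$ supported in $(-0.01,0.01)$ and set

$$g(x)=\sum_{j=0}^{16}\phi'(x-0.48+0.06j).$$

The integral of $g$ over $[x-0.03,x+0.03]$ telescopes to $\phi(x+0.51)-\phi(x-0.51)$, which vanishes on $D$. Scale $\phi$ so that $|g|\le1/2$. For uniform inputs, the output densities $1/2$ and $(1+g(x)y)/2$ on $[-1,1]$ then give the same pooled laws, although their conditional means differ by $g(x)/3$.

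### 2.3 Balls and cubes

Table 1 applies the classification to common input domains. Every radius not listed is identifying.

**Table 1.** Radii at which the loss (2) fails, and radii that we leave undecided.

| Domain | Not identifying | Exceptional |
|---|---|---|
| Interval of length $l$ | $l/(2\delta)\notin\mathbb N$ | none |
| Ball of radius $R$, $n$ even | $\delta>R$ | $R/\delta\in\mathbb N$ |
| Ball of radius $R$, $n\ge3$ odd | $R/\delta\notin\mathbb N$ | $R/\delta\in\mathbb N$ |
| $[0,1]^2$ | $\delta>\sqrt2/2$ | $1/4,\ 1/2$ |
| $[0,1]^3$ | $\sqrt3/4<\delta<1/2$ or $\delta>\sqrt3/2$ | $1/2$ |
| $[0,1]^4$ | $\delta>1$ | $1/2$ |
| $[0,1]^n$, $n\ge5$ | $\delta>\sqrt n/2$ | none |

The input norm, whose choice is left open in [1], also affects identifiability. On $[0,1]^n$ with $n\ge2$, every small Euclidean radius is identifying. With the maximum norm, only the radii $1/2,1/4,1/6,\dots$ are identifying (Proposition 4.6).

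### 2.4 Application: reconstruction without shrinking the neighborhoods

At a fixed, non-exceptional, identifying radius, minimizers of the empirical loss converge to the true conditional laws uniformly in $x$ (Theorem 4.7). The term $8\sqrt M L\delta$ in the bound of [1] therefore does not represent an asymptotic bias of the reconstructed model. For example, on $[0,1]^6$ one may keep $\delta=1$ for all sample sizes.

## 3 Discussion

Whether the local loss determines the model depends only on the radius and on the shape of the input domain. The identifiability proof uses one property of $W_2$, namely that it vanishes exactly when its arguments agree. The same classification therefore holds for the population versions of the local Gaussian-kernel MMD loss [1] and the local Sinkhorn loss [4].

Two questions remain. First, we do not decide the exceptional radii. We show that any perturbation invisible at such a radius must reach the boundary of $D$. Second, our consistency proof uses compactness and gives no rate. Undoing the pooling is a deconvolution, so a large identifying radius need not be a good choice for a small sample.

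## 4 Methods

### 4.1 Identifiability of the local squared $W_2$ loss

We keep the conditions on the models from [1] and add one on the inputs.

**Assumption 4.1.**

1. $D$ is compact and convex with nonempty interior $D^\circ$. The law $\nu$ has a density $\rho$ on $D$ that is positive and locally Lipschitz in $D^\circ$.
2. For some constants $M$ and $L$, the maps $f$ and $\hat f$ are bounded in norm by $\sqrt M$ and are $L$-Lipschitz in $x$.
3. The latent variables are independent of $x$.

**Definition 4.2.** A radius $\delta$ is *identifying* if, for every pair of models satisfying Assumption 4.1, $\mathcal L_\delta(\hat\mu)=0$ implies $\hat\mu_x=\mu_x$ on $D$. A *null function* is a nonzero real $g\in L^1(\mathbb R^n)$, supported in $D$, such that

$$\int_{B(x,\delta)}g(z)\,dz=0\qquad\text{for all }x\in D. \tag{4}$$

**Definition 4.3.** A *normal line* of a convex body $K$ is a line through a point of $\partial K$ in the direction of an outer normal at that point. Set

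$$w_*(D)=\sup_{K\subset D}\ \inf\{\operatorname{length}(D\cap\Lambda):\Lambda\text{ is a normal line of }K\},$$

where $K$ ranges over convex bodies. A radius $\delta$ is *exceptional* if $n\ge2$ and, for some integer $m\ge1$,

$$w_*(D)=2m\delta\qquad\text{and}\qquad\operatorname{diam}D\le2(m+1)\delta.$$

The number $w_*(D)$ is at most $w(D)$ and at least twice the inradius. It thus equals $w(D)$ when $D$ is centrally symmetric. An exceptional radius satisfies $2\delta\ge\operatorname{diam}D-w(D)$, so there are only finitely many unless $D$ has constant width.

**Theorem 4.4.** Let $D\subset\mathbb R^n$ be a convex body and $\delta>0$.

(a) If (3) holds with $m=0$, or (3) holds and $n$ is odd, then there is a null function in $C_c^\infty(D^\circ)$.

(b) Let $g$ be a null function. Suppose that $\delta$ is not exceptional or that $\operatorname{supp}g\subset D^\circ$. Then (3) holds, with $m=0$ if $n$ is even.

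The proof is in Supplement S1. The singularities of a null function repeat along lines in steps of $2\delta$. We first show that the number of steps is the same in all supporting directions of the support. This gives an exact identity between outgoing and incoming waves. In even dimensions, the logarithm in the Hankel functions makes the identity impossible. In odd dimensions, the identity factorizes $g$, and the factorization locates the center $c$.

**Theorem 4.5.** Under Assumption 4.1, a non-exceptional radius fails to be identifying if and only if (3) holds with $m=0$, or (3) holds and $n$ is odd.

**Proposition 4.6.** Let $D=\prod_{i=1}^n[0,l_i]$, and define the neighborhoods in (2) by the maximum norm. Then $\delta$ is identifying if and only if every $l_i/(2\delta)$ is an integer.

Both statements are proved in Supplement S2.

### 4.2 Consistency of the empirical minimizer

Let $(x_i,y_i)_{i\le N}$ be independent observations from (1). Let $\hat y_i=\hat f(x_i,\hat\omega_i)$, with new independent latent variables. Denote by $\mu^{\rm e}_{x,\delta}$ and $\hat\mu^{\rm e}_{x,\delta}$ the empirical laws of those $y_i$ and $\hat y_i$ for which $x_i\in B(x,\delta)$. The method of [1] resamples the latent variables for every prediction, so we average its loss over them:

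$$\mathcal L_{\delta,N}(\hat\mu)=\mathrm E_{\hat\omega}\Big[\frac1N\sum_{i=1}^N W_2^2(\mu^{\rm e}_{x_i,\delta},\hat\mu^{\rm e}_{x_i,\delta})\Big].$$

**Theorem 4.7.** Fix a non-exceptional identifying radius $\delta$. Consider a class of models that satisfy Assumption 4.1 with common constants $M,L$, and suppose it contains the true model. If $\hat\mu^N$ minimizes $\mathcal L_{\delta,N}$ over the class up to $o(1)$, then

$$\sup_{x\in D}W_2(\mu_x,\hat\mu^N_x)\to0\quad\text{in probability}.$$

The proof is in Supplement S3.

## S1 Proof to Theorem 4.4

We rescale so that $\delta=1$. Let $\chi$ be the indicator of the unit ball and put $u=g*\chi$. Then (4) says that $u=0$ on $D$. Write $\mathcal Fg(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$, and define

$$p(\lambda)=\lambda^{n/2}H^{(1)}_{n/2}(\lambda),\qquad q(\lambda)=-\lambda^{n/2}H^{(2)}_{n/2}(\lambda),\qquad c_n=2(2\pi)^{-n/2}.$$

The properties of Bessel and Hankel functions used below are in [12]. Since $p-q=2\lambda^{n/2}J_{n/2}$, the formula for $\mathcal F\chi$ gives

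$$c_n\lambda^n\,\mathcal Fu(\xi)=(p-q)(\lambda)\,\mathcal Fg(\xi),\qquad\lambda=|\xi|. \tag{S1}$$

### S1.1 Construction of null functions

Suppose (3) holds. Choose $\varepsilon>0$ so that $m+\varepsilon<|x-c|<m+1-\varepsilon$ on $\partial D$. If $m=0$, every nonzero smooth function with integral zero and support in $B(c,\varepsilon)$ is a null function.

Let $n$ be odd and put $k=m+1$. Then $p(\lambda)=P(\lambda)e^{i\lambda}$ for a polynomial $P$ with $P(0)\ne0$, and $q(\lambda)=p(-\lambda)$. The function

$$Q=\frac{p^k-q^k}{p-q}=\sum_{j=0}^m p^jq^{m-j} \tag{S2}$$

is even and entire. It is bounded by a polynomial times $e^{m|\operatorname{Im}\lambda|}$, and its exponential type is exactly $m$. By the Paley–Wiener–Schwartz theorem, $Q(|\xi|)$ is the Fourier transform of a radial distribution $\mathcal Q$ whose support has convex hull $B(0,m)$.

Take a nonzero smooth $\phi$ supported in $B(c,\varepsilon)$, and set

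$$g=(-\Delta)^{(n+1)/2}\mathcal Q*\phi.$$

Then $g\neq0$ and $\operatorname{supp}g\subset B(c,m+\varepsilon)\subset D^\circ$. By (S1), $c_n\mathcal Fu=\lambda(p^k-q^k)\mathcal F\phi$. The multiplier has the form

$$\lambda(p^k-q^k)=R_1(\lambda^2)\cos k\lambda+R_2(\lambda^2)\,\lambda\sin k\lambda$$

with polynomials $R_1,R_2$. By Huygens' principle, it is the Fourier transform of a distribution supported on the sphere $|x|=k$. Hence $u=0$ for $|x-c|<k-\varepsilon$, and in particular on $D$. Taking the real or imaginary part of $g$ proves (a).

We also settle (b) for $n=1$. Condition (3) holds unless the length of $D$ is an even integer, so suppose $D=[0,2j]$. By (4), the primitive $G(x)=\int_{-\infty}^xg$ is $2$-periodic on $[-1,2j+1]$. It vanishes on $[-1,0]$. On $[2j,2j+1]$ it equals $G(2j)=G(0)=0$, so by periodicity it also vanishes on $[0,1]$. Thus $g=0$.

From now on, $n\ge2$ and $g$ is a null function. Let $S=\operatorname{supp}g$ and $K=\operatorname{conv}S$. Since $g\in L^1$ is nonzero, $K$ has interior points.

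### S1.2 Analytic singularities

We use the following facts about the analytic wave front set $\mathrm{WF}_A$.

**(A)** If a smooth real function $\varphi$, restricted to $\operatorname{supp}F$, has a local extremum at $x$ and $\nabla\varphi(x)\ne0$, then both $(x,\pm\nabla\varphi(x))$ lie in $\mathrm{WF}_A(F)$ [11, Theorem 8.5.6].

**(B)** Suppose $F$ is supported in a closed half-space with normal $v$, the point $x$ lies on its boundary, and $(x,\xi)\in\mathrm{WF}_A(F)$. Then $(x,\xi+sv)\in\mathrm{WF}_A(F)$ for every real $s$ with $\xi+sv\ne0$. This is Kashiwara's watermelon theorem [11, Theorem 9.6.6].

**(C)** Suppose $F$ is the boundary value of a holomorphic function of temperate growth, with imaginary parts in an open convex cone. Then the covectors of $\mathrm{WF}_A(F)$ lie in the dual cone [11, Theorem 8.4.8].

We also use the rules for tensor products, pullbacks and proper integration [11, Section 8.5].

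Call $a(\lambda)$ a *symbol of type $b$* if it is holomorphic near $\{\operatorname{Re}\lambda\ge\lambda_0\}$ and $e^{-ib\lambda}a(\lambda)$ is polynomially bounded there. By the Hankel asymptotics, we can fix $\lambda_0\geq1$ so that $p$, $q$ and $1/p$ have types $1$, $-1$ and $-1$. For compactly supported $F\in L^1$, define the distribution

$$\mathcal W[a,F](t,y)=\int_{|\xi|>\lambda_0}e^{i(y\cdot\xi-t|\xi|)}a(|\xi|)\,\mathcal FF(\xi)\,d\xi.$$

**Lemma S1.** Let $a$ have type $b$. Every covector of $\mathrm{WF}_A(\mathcal W[a,F])$ over $(t,y)$ is a positive multiple of some $(-1,\theta)$ with

$$|\theta|=1,\qquad (y-(t-b)\theta,\theta)\in\mathrm{WF}_A(F).$$

*Proof.* Put $\kappa(s)=\int_{\lambda_0}^\infty e^{is\lambda}a(\lambda)\lambda^{n-1}d\lambda$. Rotating the contour shows that $\kappa$ is analytic for $s\neq-b$. By (C), its singular covectors are positive. In polar coordinates,

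$$\mathcal W[a,F](t,y)=\int_{\mathbb S^{n-1}}\int_{\mathbb R^n}\kappa(z\cdot\theta-t)F(y-z)\,dz\,d\theta.$$

The integrand is the pullback of $\kappa\otimes F$ by a submersion. Its singular covectors in $(t,y,z,\theta)$ have the form $(-\sigma,\eta,\sigma\theta-\eta,\sigma z^\perp)$. Here $\sigma\ge0$ comes from $\kappa$, $\eta$ comes from $F$, and $z^\perp$ is the part of $z$ orthogonal to $\theta$. Integration retains only covectors whose last two components vanish. Then $\eta=\sigma\theta$, $\sigma>0$ and $z=(t-b)\theta$. ∎

Let $\Sigma$ be the set of $(x,\theta)\in\mathrm{WF}_A(g)$ with $|\theta|=1$. It is closed, and it is invariant under $\theta\mapsto-\theta$ because $g$ is real. Rewrite (S1) as

$$\mathcal Fg=(q/p)\,\mathcal Fg+(c_n\lambda^n/p)\,\mathcal Fu.$$

Apply Lemma S1, restricted to $t=0$, to this identity and to (S1) solved for $\mathcal Fu$. Frequencies below $\lambda_0$ contribute entire functions. Since $u$ vanishes in $D^\circ$, we obtain, for unit vectors $\theta$,

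$$(x,\theta)\in\Sigma,\quad x-\theta\in D^\circ\quad\Longrightarrow\quad(x-2\theta,\theta)\in\Sigma, \tag{S3}$$

$$(z,\theta)\in\mathrm{WF}_A(u)\quad\Longrightarrow\quad z+\theta\in S\ \text{ or }\ z-\theta\in S. \tag{S4}$$

This pairing of antipodal singularities, and its use together with (A), go back to Quinto [7].

### S1.3 Geometry of the support

For $x\in D$, put $\ell(x,\theta)=\max\{s\ge0:x-s\theta\in D\}$. We first extend (S3) to lines that run along $\partial D$.

**Lemma S2.** Let $(x,\theta)\in\Sigma$ and $\ell(x,\theta)>1$.

1. We have $(x-2\theta,\theta)\in\Sigma$.
2. If $x-\theta\in\partial D$, there is a unit vector $v\perp\theta$ such that $x+2v\in S$ and $x-\theta+\varepsilon v\in D^\circ$ for small $\varepsilon>0$.

*Proof.* By (S3), we may assume $z=x-\theta\in\partial D$. Let $\Gamma$ be the open convex cone generated by $D^\circ-z$, and let $\Gamma^*$ be its dual cone. The two cones meet. Otherwise some $\zeta\ne0$ would be nonnegative on $\Gamma$ and nonpositive on $\Gamma^*$, which gives $\zeta\in\Gamma^*$ and then $|\zeta|^2\le0$.

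Choose a unit vector $v\in\Gamma\cap\Gamma^*$. It is an inner normal to $D$ at $z$ and points into $D^\circ$. The point $z$ lies in the interior of a segment of $D$ with direction $\theta$. Hence $v\perp\theta$, and

$$z+s\theta+s'v\in D^\circ\quad\text{for small }|s|\text{ and small }s'>0. \tag{S5}$$

Put $\theta_a=\theta\cos a-v\sin a$. By (B), $(x,\theta_a)\in\Sigma$ for $|a|<\pi/2$. For small $a>0$, (S5) gives $x-\theta_a\in D^\circ$, so $(x-2\theta_a,\theta_a)\in\Sigma$. Letting $a\to0$ proves the first assertion.

Now apply (B) at $x_1=x-2\theta$. It gives $(x_1,-\theta_{-a})\in\Sigma$. For small $a>0$, (S5) gives $x_1+\theta_{-a}\in D^\circ$, so by (S3),

$$x_1+2\theta_{-a}=x-4\sin(a/2)\,\theta_{(\pi-a)/2}\in S.$$

Let $\Pi$ be the plane through $x$ spanned by $\theta$ and $v$. It follows that, for every $0<b<\pi/2$, the ray from $x$ in direction $-\theta_b$ meets the relative interior of $D\cap\Pi$. This relative interior lies in $D^\circ$, because $\Pi$ meets $D^\circ$.

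The set of $b\in(0,\pi/2)$ with $x-\theta_b\in D^\circ$ is nonempty and open, and $x-2\theta_b\in S$ on this set. It is also closed in $(0,\pi/2)$. Indeed, at a limit value the points $x$ and $x-2\theta_b$ lie in $D$ on a line that meets $D^\circ$, so their midpoint lies in $D^\circ$. The set is therefore the whole interval. Letting $b\to\pi/2$ gives $x+2v\in S$. ∎

Iterating the first assertion shows that, for integers $j\ge1$,

$$(x,\theta)\in\Sigma,\quad\ell(x,\theta)>2j-1\quad\Longrightarrow\quad\ell(x,\theta)\ge2j. \tag{S6}$$

**Lemma S3.** There is an integer $m\ge0$ such that:

1. $|x-y|\le2m+1$ for all $x\in K$ and $y\in D$;
2. $x-2m\theta\in D$ whenever $\theta$ is an outer unit normal to $K$ at $x$;
3. $\operatorname{diam}D\le2m+2$.

*Proof.* The maximization used here is modeled on the doubling of variables for viscosity solutions. Let $h_S,h_D$ be the support functions, and set

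$$S_\theta=\{x\in S:x\cdot\theta=h_S(\theta)\},\qquad\beta(\theta)=h_S(\theta)+h_D(-\theta).$$

We claim that, for unit $\theta$ and integers $j\ge1$,

$$\beta(\theta)>2j-1\quad\Longrightarrow\quad\ell(x,\theta)\ge2j\ \text{ for all }x\in S_\theta. \tag{S7}$$

Choose $t$ with $2j-1<t<\min\{2j,\beta(\theta)\}$, and maximize

$$G(x,\xi)=x\cdot\xi-t|\xi|-h_D(\xi-\theta)$$

over $S\times\mathbb R^n$. The maximum is attained, since $G\le x\cdot\theta-t|\xi|$. A maximizing $\xi$ is nonzero, since

$$G(x,0)=-h_D(-\theta)<h_S(\theta)-t=\max_{x\in S}G(x,\theta).$$

Put $\eta=\xi/|\xi|$. For every $x\in S_\eta$, the pair $(x,\xi)$ is a maximizer. The first-order condition for the concave function $G(x,\cdot)$ gives

$$x-t\eta\in\partial h_D(\xi-\theta)=\{y\in D:y\cdot(\xi-\theta)=h_D(\xi-\theta)\}. \tag{S8}$$

By (A), $(x,\eta)\in\Sigma$. Thus (S6) gives $\ell(x,\eta)\ge2j>t$.

Suppose $\xi\ne\theta$, and let $H$ be the supporting hyperplane of $D$ with outer normal $\xi-\theta$. By (S8), $H$ contains an interior point of the segment $[x-2j\eta,x]\subset D$, and hence the whole segment. This holds for every $x\in S_\eta$, so $S_\eta\subset H$. Fix one such $x$ and take $v$ from Lemma S2(2). Then $x+2v\in S_\eta\subset H$, so $v$ is parallel to $H$. This puts $x-\eta+\varepsilon v$ in $H\cap D^\circ$, which is empty. Therefore $\xi=\theta$, and (S7) follows.

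By (S7), the continuous nonnegative function $\beta$ omits every interval $(2j-1,2j)$. The sphere is connected, so $2m\le\beta\le2m+1$ for a single integer $m\ge0$. The upper bound gives assertion 1. Assertion 2 is trivial for $m=0$. For $m\ge1$ it follows from (S7), since the face of $K$ with normal $\theta$ is $\operatorname{conv}S_\theta$.

Finally, suppose some $y\in D$ has distance $r>1$ from $S$. Let $x$ be a nearest point of $S$ and put $\theta=(x-y)/r$. By (A) and Lemma S2, $x-2\theta\in S$. This point has distance $|r-2|<r$ from $y$, a contradiction. Every point of $D$ is thus within distance $1$ of $S$, and assertion 3 follows from assertion 1. ∎

If $m=0$, any interior point $c$ of $K$ satisfies (3), and the proof is complete.

Assume $m\ge1$. Lemma S3 gives $w_*(D)\ge2m$ and $\operatorname{diam}D\le2m+2$. If the radius is not exceptional, it follows that

$$w_*(D)>2m. \tag{S9}$$

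If $S\subset D^\circ$, then (S9) holds as well, because each segment in Lemma S3(2) extends within $D$ a fixed distance beyond $x$.

By (S9), there is a convex body $K'\subset D^\circ$ all of whose normal lines meet $D$ in chords longer than $2m$. To obtain it, take a nearly optimal body in Definition 4.3 and shrink it slightly toward an interior point of $D$. This homothety maps normal lines to normal lines and maps $D$ into itself.

### S1.4 An identity between outgoing and incoming waves

Put $k=m+1$. Since $u=0$ on $D$ and $\operatorname{supp}u\subset S+B(0,1)$, Lemma S3(1) gives

$$0<|y-z|<2k\qquad\text{for }y\in D^\circ,\ z\in\operatorname{supp}u. \tag{S10}$$

For $y\in D^\circ$, define

$$U^+(\lambda,y)=\lambda^{n/2}\int|y-z|^{1-n/2}H^{(1)}_{n/2-1}(\lambda|y-z|)\,u(z)\,dz.$$

Define $U^-$ in the same way with $H^{(2)}$. Their sum is

$$V(\lambda,y)=U^++U^-=c_n\lambda^{n-1}\int_{\mathbb S^{n-1}}e^{i\lambda\theta\cdot y}\,\mathcal Fu(\lambda\theta)\,d\theta. \tag{S11}$$

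**Lemma S4.** The function $E=q^kU^++p^kU^-$ vanishes for all $\lambda>0$ and all $y$ in the interior of $K'$.

*Proof.* Use the branch $0\le\arg\lambda\le\pi$, and define a distribution on $\mathbb R\times D^\circ$ by

$$e(t,y)=\int_{\mathbb R}e^{-it\lambda}E(\lambda,y)\,d\lambda.$$

*Step 1: $e$ vanishes for $t<-k$.* For $|\zeta|\ge1$ in the closed upper half-plane, $H^{(1)}(\zeta)=O(e^{-\operatorname{Im}\zeta})$ and $H^{(2)}(\zeta)=O(e^{\operatorname{Im}\zeta})$. The functions $p,q,U^\pm$ are continuous at $\lambda=0$. By (S10), locally uniformly in $y$,

$$|E(\lambda,y)|\le C(1+|\lambda|)^Ce^{k\operatorname{Im}\lambda}.$$

The Paley–Wiener theorem for a half-line proves the claim.

*Step 2: if $(t,y;-1,\theta)\in\mathrm{WF}_A(e)$ with $\theta\in\mathbb R^n$, then $|t|<k$ and this covector belongs to $\mathrm{WF}_A(\mathcal W[p^k+q^k,u])$.*

Split the integral defining $e$ at $\lambda_0$. For real $\lambda$, $E$ extends to complex $y$ near $D^\circ$ with the bound $C(1+|\lambda|)^Ce^{|\lambda||\operatorname{Im}y|}$. The integral over $\lambda<\lambda_0$ is therefore a boundary value from the cone $\operatorname{Im}t>2|\operatorname{Im}y|$. By (C), it has no singular covector with negative time component.

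For a symbol $a$ of type $b$, consider

$$\int_{\lambda_0}^\infty e^{-it\lambda}a(\lambda)U^\pm(\lambda,y)\,d\lambda.$$

It is analytic wherever $b\pm|y-z|-t$ has one strict sign for all $z\in\operatorname{supp}u$. Indeed, rotating the contour by $\pi/4$ in the corresponding direction makes the integrand decay exponentially, also for nearby complex $(t,y)$.

By (S10), the integrals of $q^kU^+$ and $p^kU^-$ are thus analytic at points with $|t|\ge k$. The integrals of $q^kU^-$ and $p^kU^+$ are analytic for $|t|<k$. Adding these last two terms to $E$ gives $(p^k+q^k)V$, whose integral is $c_n\mathcal W[p^k+q^k,u]$.

*Step 3: for such a covector, $|\theta|=1$ and the chord $D\cap(y+\mathbb R\theta)$ has length at most $2m$.*

Lemma S1 gives $|\theta|=1$. Parametrize the line by $z_s=y+(s-t)\theta$, and let $[s_0,s_1]$ be the parameter interval of the chord. Then $s_0<t<s_1$, and $z_s\in D^\circ$ for $s_0<s<s_1$.

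By Lemma S1, one of $(z_{\pm k},\theta)$ lies in $\mathrm{WF}_A(u)$. The two cases are symmetric, so suppose it is $(z_k,\theta)$. Then $z_k\notin D^\circ$, so $s_1\le k$. By (S4), $z_{k-1}\in S$, so $s_1\ge k-1$. Lemma S3(1) then gives $s_0\ge-k$.

Suppose $s_1-s_0>2m$. Then $s_0<-k+2$, and so

$$z_{\pm(k+1)}\notin D,\qquad z_s\in D^\circ\ \text{ for }|s|\le k-2. \tag{S12}$$

On the other hand, (S1) and the formula for a geometric sum give

$$(p^k+q^k)\,\mathcal Fu=\frac{p^{k+1}-q^{k+1}}{c_n\lambda^n}\,\mathcal Fg-\sum_{j=1}^{k-1}p^jq^{k-j}\,\mathcal Fu.$$

Apply Lemma S1 to each term on the right. Either one of $z_{\pm(k+1)}$ lies in $S$, or $u$ is singular at $z_{2j-k}$ for some $1\le j\le k-1$. Both contradict (S12).

*Step 4: the support of $e$ misses $\mathbb R\times K'$.* Suppose it contains $(t_1,y_1)$ with $y_1\in K'$. Choose $\varepsilon>0$ with $K''=K'+B(0,\varepsilon)\subset D^\circ$, and $C$ with $C\varepsilon^2>t_1+k$. By Step 1, the function

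$$t+C\operatorname{dist}(y,K')^2$$

attains its minimum on $\operatorname{supp}e\cap(\mathbb R\times K'')$ at some $(t_0,y_0)$. The choice of $C$ puts $y_0$ in the interior of $K''$.

Let $x_0$ be the point of $K'$ nearest to $y_0$. The smooth function $t+C|y-x_0|^2$ also has a local minimum on $\operatorname{supp}e$ at $(t_0,y_0)$. By (A),

$$(t_0,y_0;-1,-2C(y_0-x_0))\in\mathrm{WF}_A(e).$$

Step 3 shows that $y_0\ne x_0$ and that the line through these two points meets $D$ in a chord of length at most $2m$. But this is a normal line of $K'$, a contradiction. Fourier inversion completes the proof. ∎

Substituting $U^-=V-U^+$, we have shown that, for $y$ in a nonempty open set,

$$p^kV=(p^k-q^k)\,U^+. \tag{S13}$$

We use one elementary fact in both remaining cases. Let $\psi$ be continuous on the sphere and let $\lambda\neq0$ be complex. If $\int e^{i\lambda\theta\cdot y}\psi(\theta)\,d\theta$ vanishes for $y$ in an open set, then $\psi=0$. Indeed, the integral is entire in $y$, and its derivatives at $y=0$ give all polynomial moments of $\psi$.

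### S1.5 Even dimensions

We continue (S13) around $\lambda=0$. Monodromy separates even from odd dimensions in a similar way in Newton's problem on integrable bodies [13].

For an integer order $r$ and any integer $j$,

$$H^{(1)}_r(e^{2\pi ij}\zeta)=H^{(1)}_r(\zeta)-4jJ_r(\zeta).$$

The functions $A=p-q$ and $V$ are entire in $\lambda$. After $j$ turns around the origin, (S13) therefore becomes

$$(p+sA)^kV=\big[(p+sA)^k-(q+sA)^k\big](U^++sV),\qquad s=-2j.$$

This holds for infinitely many $s$, so it is an identity of polynomials in $s$. The bracket has leading term $kA^ks^{k-1}$. Comparing the coefficients of $s^k$ gives

$$A^kV=kA^kV.$$

Since $k\ge2$ and the zeros of $A$ are isolated, $V=0$. By (S11), $\mathcal Fu=0$, and then $g=0$ by (S1). This contradiction shows that $m=0$ when $n$ is even.

### S1.6 Odd dimensions

Now $p$, $q$ and $U^+$ are entire in $\lambda$. By (S1) and (S11), identity (S13) becomes

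$$p^k\int_{\mathbb S^{n-1}}e^{i\lambda\theta\cdot y}\,\mathcal Fg(\lambda\theta)\,d\theta=\lambda\,Q\,U^+, \tag{S14}$$

with $Q$ as in (S2). We have $Q(0)\ne0$. The Wronskian of the Hankel functions shows that $p$ and $q$ have no common zero, so $p\neq0$ at every zero of $Q$.

Let $\lambda_1$ be a zero of $Q$ of order $r$. The integral in (S14) vanishes to order at least $r$ at $\lambda_1$. Applying the fact stated after (S13) to successive Taylor coefficients gives

$$\partial_\lambda^j\,\mathcal Fg(\lambda\theta)\big|_{\lambda=\lambda_1}=0\qquad\text{for }j<r,\ \theta\in\mathbb S^{n-1}.$$

These identities extend analytically to the connected complex quadric $\theta\cdot\theta=1$. Away from $\zeta\cdot\zeta=0$, the formula $\zeta=\lambda\theta$ provides local holomorphic coordinates on $\mathbb C^n$. Hence $\mathcal Fg/\mathcal F\mathcal Q$ is entire.

We next apply Ehrenpreis' division theorem [11, Theorem 16.3.10] in the following form. Suppose $g$ and $\mathcal Q$ have compact support and $\mathcal Fg/\mathcal F\mathcal Q$ is entire. Suppose also that every real $\xi$ is within a fixed distance of a real point where $|\mathcal F\mathcal Q|$ exceeds a fixed positive constant. Then $g=\mathcal Q*\phi$ for a compactly supported distribution $\phi$.

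The last hypothesis holds here. The positive zeros $\lambda_i$ of $J_{n/2}$ have bounded gaps. At these zeros $p=q$, so $|Q(\lambda_i)|=k|P(\lambda_i)|^m$, which is bounded away from zero.

The distribution $\phi$ is not supported in a hyperplane. If it were, say in $\{x_n=0\}$, then $\mathcal F\phi(\xi',\xi_n)$ would be a polynomial in $\xi_n$ for each $\xi'$. By the Riemann–Lebesgue lemma for $g$, this polynomial would tend to zero along the points with $|\xi|=\lambda_i$. That would force $\phi=0$.

Thus $K_\phi=\operatorname{conv}\operatorname{supp}\phi$ has an interior point $c$. Convex hulls of compact supports add under convolution [11, Theorem 4.3.3], so

$$K=K_\phi+B(0,m).$$

For some $\varepsilon>0$ we therefore have $B(c,m+\varepsilon)\subset K\subset D$. Lemma S3(1) then gives $|y-c|+m+\varepsilon\le2m+1$ for all $y\in D$. Together these two statements give (3), which completes the proof of Theorem 4.4. ∎

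## S2 Proofs to Theorem 4.5 and Proposition 4.6

Suppose that no null function exists and that $\mathcal L_\delta(\hat\mu)=0$. For a bounded continuous $\varphi$ on $\mathbb R^d$, set

$$g(x)=\rho(x)\int\varphi\,d(\mu_x-\hat\mu_x)$$

on $D$, and $g=0$ elsewhere. Then $g\in L^1$. Equation (4) holds for almost every $x\in D$, and by continuity for every $x\in D$. Hence $g=0$. A countable determining family of functions $\varphi$ gives $\mu_x=\hat\mu_x$ almost everywhere. Equality holds everywhere when both laws depend continuously on $x$.

Conversely, let $g\in C_c^\infty(D^\circ)$ be a null function. The function $\gamma=g/\rho$ is Lipschitz, and we scale it so that $|\gamma|\le1/2$. Let $\mu_x$ and $\hat\mu_x$ have densities $1/2$ and $(1+\gamma(x)y)/2$ on $[-1,1]$. For $d>1$, set the remaining output coordinates to zero. By (4), $\mathcal L_\delta(\hat\mu)=0$, although $\hat\mu\ne\mu$.

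Realize both models by applying their quantile functions to a uniform latent variable. The distribution function of $\hat\mu_x$ is $(y+1)/2+\gamma(x)(y^2-1)/4$. Its derivative in $y$ is at least $1/4$, and its derivative in $\gamma$ is at most $1/4$ in absolute value. The quantiles are thus $1$-Lipschitz in $\gamma$, and Assumption 4.1 holds. Theorem 4.5 now follows from Theorem 4.4. ∎

These two arguments do not depend on the norm. For a box with the maximum norm, the map from $g\in L^1(D)$ to its neighborhood integrals is a composition of $n$ one-dimensional maps, one in each coordinate. If every $l_i/(2\delta)$ is an integer, each factor is injective by the case $n=1$ and Fubini's theorem. Otherwise, take a smooth null function in a coordinate where the condition fails, and multiply it by a bump function in the other coordinates. This proves Proposition 4.6. ∎

## S3 Proof to Theorem 4.7

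Let $\mathcal K$ be the set of $L$-Lipschitz maps from $D$ to the probability measures on $\{|y|\le\sqrt M\}$, equipped with $W_2$. It contains the output laws of all models in the class. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact for the metric

$$d_\infty(\hat\mu,\hat\mu')=\sup_{x\in D}W_2(\hat\mu_x,\hat\mu'_x).$$

Both $\mathcal L_\delta$ and $\mathcal L_{\delta,N}$ depend on a candidate model only through its output laws, so they are defined on $\mathcal K$.

Couple $\hat\mu_x$ and $\hat\mu'_x$ optimally at each input and pool the couplings. This gives

$$W_2^2(\hat\mu_{x,\delta},\hat\mu'_{x,\delta})\le d_\infty^2,\qquad\mathrm E_{\hat\omega}W_2^2(\hat\mu^{\rm e}_{x_i,\delta},\hat\mu'^{\,\rm e}_{x_i,\delta})\le d_\infty^2.$$

By the triangle and Minkowski inequalities, $\mathcal L_\delta^{1/2}$ and $\mathcal L_{\delta,N}^{1/2}$ are $1$-Lipschitz on $\mathcal K$.

Fix $\hat\mu\in\mathcal K$ and condition on $x_1$. The other observed outputs with inputs in $B(x_1,\delta)$ are independent samples from $\mu_{x_1,\delta}$, and their number tends to infinity. The same holds for the predictions and $\hat\mu_{x_1,\delta}$. Therefore

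$$W_2^2(\mu^{\rm e}_{x_1,\delta},\hat\mu^{\rm e}_{x_1,\delta})\to W_2^2(\mu_{x_1,\delta},\hat\mu_{x_1,\delta})$$

almost surely. The convergence also holds in $L^1$, since both sides are at most $4M$. Exchangeability, the law of large numbers and Jensen's inequality give $\mathrm E|\mathcal L_{\delta,N}(\hat\mu)-\mathcal L_\delta(\hat\mu)|\to0$. Using a finite net of $\mathcal K$ and the Lipschitz bounds, we obtain

$$\sup_{\mathcal K}|\mathcal L_{\delta,N}-\mathcal L_\delta|\to0\quad\text{in probability}.$$

The class contains the true model, whose population loss is zero. Hence $\mathcal L_\delta(\hat\mu^N)\to0$ in probability.

By Theorems 4.4 and 4.5, no null function exists at this radius. The first argument in Supplement S2 then shows that $\mu$ is the only zero of $\mathcal L_\delta$ on $\mathcal K$. By compactness, $\mathcal L_\delta$ is bounded away from zero on $\{\hat\mu\in\mathcal K:d_\infty(\hat\mu,\mu)\ge\varepsilon\}$ for every $\varepsilon>0$. It follows that $d_\infty(\hat\mu^N,\mu)\to0$ in probability. ∎
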